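# Optimal linear convergence in one tolerance of the stop condition for bilinearly coupled saddle problems with a bounded side

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primal–dual stop condition has two tolerances, $\varepsilon$ and $\delta$, one for each optimality residual. We consider convex–concave saddle problems coupled by a matrix $A$, with computable proximal maps and with the dual variable confined to a Euclidean ball of radius $D$. For small tolerances the condition is reached in $O\big(\frac{\|A\|D}{\varepsilon}\log\frac{\Delta}{D\delta}\big)$ first-order steps, where $\Delta$ bounds the initial objective gap. No smoothness, strong convexity or error bound is assumed. The order is optimal among deterministic methods that access $A$ through matrix–vector products. The result applies to the slack stop condition of the relaxed (max,+) problem on any graph. It also gives a first-order method for feasible linear programs with bounded variables. Up to two logarithmic factors, its number of steps is $\|A\|$ times the largest norm of an inverse basis of $A$.

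**Key words:** labeling problem, stop condition, saddle point, linear convergence, backward error, linear programming

## 1 Introduction: definition of main concepts

Consider finite sets $T$ of pixels and $K$ of labels, $|K|\ge2$, and a set $\mathcal T$ of unordered pairs of neighbouring pixels. The set $N(t)$ of neighbours of each pixel $t$ is assumed nonempty. Vertices $(t,k)$ have qualities $q(t,k)$. Edges $((t,k),(t',k'))$, $tt'\in\mathcal T$, have qualities $g_{tt'}(k,k')$. A quality is a real number or $-\infty$.

*Weights* $(\alpha,\beta)$ consist of a probability distribution $\alpha(t,\cdot)$ on $K$ for each pixel and a probability distribution $\beta_{tt'}$ on $K\times K$ for each pair. They vanish where the quality is $-\infty$. Their quality $G(\alpha,\beta)$ is the weighted sum of all vertex and edge qualities. They form a *relaxed labeling* if the marginals of each $\beta_{tt'}$ are $\alpha(t,\cdot)$ and $\alpha(t',\cdot)$.

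Numbers $\varphi_{tt'}(k)$ define the transformed qualities

$$q(t,k)-\sum_{t'\in N(t)}\varphi_{tt'}(k),\qquad g_{tt'}(k,k')+\varphi_{tt'}(k)+\varphi_{t't}(k').$$

The *power* $P(\varphi)$ is the sum, over pixels and pairs, of the largest transformed quality. Minimizing it is dual to maximizing $G$ over relaxed labelings.

Schlesinger, Vodolazskiy and Lopatka [1] proposed to stop this minimization when there are weights such that

$$\begin{cases}\displaystyle\sum_{t\in T}\sum_{t'\in N(t)}\sum_{k\in K}\Big[\alpha(t,k)-\sum_{k'\in K}\beta_{tt'}(k,k')\Big]^2\le\varepsilon^2,\\[2mm] \text{each vertex or edge of positive weight has a transformed quality}\\ \text{within }\delta\text{ of the largest one in its pixel or pair.}\end{cases}\tag{1}$$

Their $\varepsilon$ is our $\varepsilon^2$, and they do not require $\beta$ to be normalized. They proved that subgradient descent eventually meets the condition, but gave no bound on the time.

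This paper asks how much work such a condition takes. Making both tolerances negligible amounts to solving the relaxation, which is as hard as general linear programming [2]. We show that $\delta$ alone costs only a logarithm, on every graph (Theorem 4). The same holds for all saddle problems of the class defined in Section 2, and for that class we find the optimal order of the cost (Theorems 2 and 3). For linear and separable convex programs with bounded variables, repeating the method makes both tolerances small at a rate set by the constraint matrix alone (Theorem 5). Proofs are in the Appendix.

## 2 The stop condition in a general saddle problem

Let $F$ and $H$ be closed proper convex functions on $\mathbb R^n$ and $\mathbb R^m$. Let $A$ be an $m\times n$ matrix with $\|A\|\le a$, where $a>0$. All norms are Euclidean or spectral, and arithmetic is exact. Put

$$L(x,y)=F(x)+\langle y,Ax\rangle-H(y),\qquad f(x)=\sup_yL(x,y).$$

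We assume that the proximal maps of $F$ and $H$ can be computed for every parameter.

A quadruple $(x,y,u,w)$ will be called a *state* if

$$u\in\partial F(x)+A^\top y,\qquad w\in Ax-\partial H(y).\tag{2}$$

The *stop condition* for a state is

$$\|u\|\le\varepsilon,\qquad\|w\|\le\delta.\tag{3}$$

A state is an exact saddle point of the problem with $F-\langle u,\cdot\rangle$ and $H+\langle w,\cdot\rangle$ in place of $F$ and $H$. Thus (3) bounds a backward error. In the labeling problem, $x$ is $\varphi$, $y$ holds the weights, $f$ is the power, and (3) gives (1).

The problem has a *bounded side* if we know points $c$, $x^s$ and positive numbers $D$, $\Delta$ with

$$\|y-c\|\le D\ \text{ on }\operatorname{dom}H,\qquad f(x^s)-\inf f\le\Delta<\infty.\tag{4}$$

The first requirement says that $f(x)$ is $F(x)$ plus a Lipschitz convex function of $Ax$.

The published bounds known to us for this class are polynomial in $1/\delta$. The primal–dual method [3, 4] with Halpern's iteration [5, 6] takes $O(aD/\varepsilon+aR/\delta)$ steps, where $R$ is the distance to a minimizer. For $F=0$, smoothing [7] followed by minimization of the gradient norm [8] takes $O\big(\frac{aD}\varepsilon\sqrt{\Delta/(D\delta)}\big)$ steps. Linear convergence is known under an error bound [9, 10], but the rate depends on its constant and can be arbitrarily slow.

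The closest idea is recursive regularization [11, 12, 13]. It also passes through geometrically shrinking scales. Its analysis adds up the errors made on the different scales, which leads to higher powers of the logarithm. In the method below these errors do not accumulate.

## 3 The algorithm

The algorithm works in stages. Each stage makes an approximate proximal step [14] on a smoothed version of $f$, and then halves the smoothing parameter $\mu$. Inside a stage we use the primal–dual steps of [3] with Halpern's averaging, as in [6]. All stages have the same length. The parameters are $\eta>0$, $\mu_0>0$ and the points $c$, $x^s$.

*Initialization*

1. Put $\sigma=2a/\eta$, $\nu=\lceil15a/\eta\rceil$ and $j=0$.
2. Take the anchor $\hat x=x^s$ and the first guess $(\tilde x,\tilde y)=(x^s,c)$.

*Stage $j$*

1. Put $\mu=\mu_j=2^{-j}\mu_0$ and $(x,y)=(\tilde x,\tilde y)$.
2. For $i=1,\dots,\nu$ perform the *step*
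$$\begin{aligned}x^+&=\arg\min_{x'}\Big[F(x')+\langle A^\top y,x'\rangle+\frac{\eta^2}{2\mu}\big(\|x'-\hat x\|^2+\sigma\|x'-x\|^2\big)\Big],\\ y^+&=\arg\min_{y'}\Big[H(y')-\langle y',A(2x^+-x)\rangle+\frac\mu2\big(\|y'-c\|^2+\sigma\|y'-y\|^2\big)\Big].\end{aligned}\tag{5}$$
If $i<\nu$, replace $(x,y)$ by $\frac1{i+1}(\tilde x,\tilde y)+\frac i{i+1}(2x^+-x,\,2y^+-y)$.
3. From the last step, output $x_j=x^+$, $y_j=y^+$ and
$$\begin{aligned}u_j&=A^\top(y^+-y)-\frac{\eta^2}\mu\big(x^+-\hat x+\sigma(x^+-x)\big),\\ w_j&=A(x-x^+)+\mu\big(y^+-c+\sigma(y^+-y)\big).\end{aligned}\tag{6}$$
4. Put $\hat x=x_j$ and $(\tilde x,\tilde y)=\big(x_j-\frac{\mu}{2\eta^2}u_j,\ y_j\big)$. Start stage $j+1$.

A step uses one product with $A$, one with $A^\top$, and two proximal maps. Formula (6) needs two more products per stage.

## 4 A quantity that does not increase

The following property needs no boundedness assumption.

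**Theorem 1.** *For any parameters, each output $(x_j,y_j,u_j,w_j)$ is a state, and the numbers*

$$V_j=\frac{\|u_j\|^2}{\eta^2}+2\Big\|\frac{w_j}{\mu_j}-(y_j-c)\Big\|^2-\|y_j-c\|^2\tag{7}$$

*satisfy $V_0\ge V_1\ge V_2\ge\dots$*

The minus sign in (7) is the main point. Halving $\mu$ may increase the residual $u$, but the increase is paid for by growth of $\|y-c\|^2$. On a bounded side, the net growth over any number of stages is at most $D^2$.

The choice of the first guess is also essential. Its distance from the exact solution of a stage is controlled by the decrease of $V$ in that stage. A fixed relative accuracy therefore suffices, however many stages follow.

**Theorem 2.** *Assume (4), and take $\eta=\varepsilon/(3D)$ and $\mu_0=\Delta/D^2$. Then each stage has $\lceil45aD/\varepsilon\rceil$ steps, and for all $j\ge0$*

$$\|u_j\|\le\varepsilon,\qquad\|w_j\|\le\frac{3\Delta}D\,2^{-j}.\tag{8}$$

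*In particular, for $\varepsilon\le aD/4$ and $\delta\le\Delta/(2D)$, condition (3) is reached in*

$$O\Big(\frac{aD}\varepsilon\log\frac\Delta{D\delta}\Big)\tag{9}$$

*steps. Moreover, there is a point $x_\infty$ with $\|x_j-x_\infty\|\le14\cdot2^{-j}\Delta/\varepsilon$ at which $f$ has a subgradient of norm at most $\varepsilon$.*

So the iterates converge linearly to an exact minimizer of $f-\langle u,\cdot\rangle$ for some $\|u\|\le\varepsilon$. The function $f$ itself need not have a minimizer.

## 5 Lower bound on the number of steps

For $f(x)=D\|Ax-b\|$, condition (3) is close to the usual stopping rules of least-squares solvers [15]. This special case is already as hard as the whole class. The proof is the classical argument for linear systems [16], adapted to (3).

**Theorem 3.** *Let $0<\varepsilon\le aD/4$ and $0<\delta<\Delta/D$. Suppose that a deterministic algorithm knows $F$, $H$ and the data in (4), and learns about $A$ only through at most $N$ products with $A$ or $A^\top$. Suppose that, in every dimension, it returns a state satisfying (3) for every problem with $\|A\|\le a$ and (4). Then*

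$$N+1\ge\frac{aD}{9\varepsilon}\ln\frac\Delta{D\delta}.$$

Hence (9) is optimal up to a constant factor. In this model, arbitrary nonsmooth convex terms cost no more than a linear system with condition number of order $aD/\varepsilon$.

## 6 Stop condition of the relaxed labeling problem

In the labeling problem, a step updates $\varphi$ and makes one projection onto a simplex for each pixel and each pair. This takes $O(|\mathcal T||K|^2\log|K|)$ operations and exchanges data only between neighbours.

**Theorem 4.** *Suppose that a relaxed labeling exists, and let $\Delta>0$ satisfy $\Delta\ge P(0)-\inf P$. For any $\varepsilon>0$ the algorithm can be run with at most $\lceil135\sqrt{|K||\mathcal T|}/\varepsilon\rceil$ steps per stage, so that stage $j$ returns $\varphi$ and weights satisfying (1) with $\delta=4\Delta\,2^{-j}$. The transformations converge to a limit for which (1) can be satisfied with $\delta=0$.*

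The gap $P(0)-\inf P$ is at most the sum, over pixels and pairs, of the difference between the largest and the smallest finite quality. This gives an explicit $\Delta$. The graph is arbitrary and qualities $-\infty$ are allowed. If $\varepsilon^2$ is proportional to $|\mathcal T|$, the length of a stage does not depend on the size of the image.

The weights come together with $\varphi$, so the separate quadratic minimization used in [1] to test the condition is not needed. Decreasing smoothing was applied to labeling problems earlier in [17], with the duality gap as the target.

## 7 Making both tolerances small

Consider the separable program

$$\min\ F(x)=\sum_{i=1}^nF_i(x_i)\quad\text{subject to}\quad Ax=b,\tag{10}$$

where $A\ne0$ and each $F_i$ is closed, proper and convex. Here $H(y)=\langle b,y\rangle$ and $w=Ax-b$. The variable $y$ is unbounded, but separability provides a substitute for (4).

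Let $\chi(A)$ be the largest value of $\|C^{-1}\|$ over the nonsingular square submatrices $C$ of $A$ of order $\operatorname{rank}A$. For full row rank, this is the Dikin–Stewart–Todd constant used in interior point theory [18].

**Theorem 5.** *Suppose that $\operatorname{dom}F$ has diameter at most $R$, and that $F$ has a subgradient of norm at most $\Gamma$ at some feasible point, which need not be known. Let $\chi\ge\chi(A)$, $0<\varepsilon<\Gamma$, $0<\delta<aR$ and $p=\lceil\log_2(\Gamma/\varepsilon)\rceil$. Then $p$ runs of the algorithm, with*

$$p\,\Big(1+\Big\lceil\log_2\frac{paR}\delta\Big\rceil\Big)\,\lceil180\,a\chi\rceil\tag{11}$$

*steps in total, give a state of (10) satisfying (3). Its value $F(x)$ exceeds the optimum by at most $\varepsilon R+11\chi\Gamma\delta$.*

Each run halves the bound on $\|u\|$. This outer scheme follows cost scaling for flows [19] and the proximity approach to separable programs [20]. Condition (3) can be checked, so an unknown $\chi(A)$ can be handled by doubling a guess, starting from $1/a$. This changes (11) by a constant factor.

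For a linear program with bounded variables, $\Gamma$ is the norm of the cost vector, and the proximal map is a shift followed by clipping. The costs and the bounds enter (11) only through logarithms, and $b$ does not enter at all. The rate in [10], in contrast, depends on an error bound for the whole optimality system, including these data.

The best earlier result of this kind known to us is due to Cole, Hertrich, Tao and Végh [21]. Their method takes $n^{1.5}m^2\|A\|_1^2\bar\kappa^3$ gradient steps, times a cubed logarithm. Here $\bar\kappa$ is the max circuit imbalance of $(A\mid-I)$, and $\|A\|_1$ is the largest absolute column sum.

Every entry of a matrix $C^{-1}$ above is a ratio of two entries of a circuit vector of $(A\mid-I)$, so $\chi(A)\le m\bar\kappa$. Also $\|A\|\le\sqrt n\,\|A\|_1$. Thus (11) is at most of order

$$n^{0.5}\,m\,\|A\|_1\,\bar\kappa$$

times two logarithms. The dependence on $\bar\kappa$ drops from cubic to linear. For a nonsingular square matrix, $\|A\|\chi(A)$ is the ordinary condition number, and linear dependence on it is already necessary for solving $Ax=b$ [16].

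## 8 Concluding remarks

The results suggest the following use of the stop condition.

1. Choose the admissible residual $\varepsilon$. It fixes the length of a stage.
2. Run stages until the second residual is small enough. Its bound halves each time, so $\delta$ need not be chosen in advance.
3. In a separable program, restart from the current multipliers whenever the first residual must also be halved.

The limits of the results are as follows. Condition (3) does not by itself bound the distance to a solution of the unperturbed problem. The algorithm uses proximal maps, and no claim is made about plain subgradient descent. Theorem 3 concerns the general class, so a particular family of labeling problems may admit faster methods. We do not know whether both logarithms in (11) are needed. No experiments were carried out, and the constants were not optimized.

## References

1. M. Schlesinger, E. Vodolazskiy, N. Lopatka. Stop condition for subgradient minimization in dual relaxed (max,+) problem. EMMCVPR, 2011.
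2. D. Průša, T. Werner. Universality of the local marginal polytope. *IEEE Trans. PAMI* 37, 2015.
3. A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40, 2011.
4. B. He, X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.* 5, 2012.
5. F. Lieder. On the convergence rate of the Halpern-iteration. *Optim. Lett.* 15, 2021.
6. H. Lu, J. Yang. Restarted Halpern PDHG for linear programming. arXiv:2407.16144.
7. Yu. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.* 103, 2005.
8. D. Kim, J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *J. Optim. Theory Appl.* 188, 2021.
9. A. Gilpin, J. Peña, T. Sandholm. First-order algorithm with O(ln(1/ε)) convergence for ε-equilibrium in two-person zero-sum games. *Math. Program.* 133, 2012.
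10. D. Applegate, O. Hinder, H. Lu, M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.* 201, 2023.
11. Z. Allen-Zhu. How to make the gradients small stochastically. arXiv:1801.02982.
12. D. Davis, D. Drusvyatskiy. Complexity of finding near-stationary points of convex functions stochastically. arXiv:1802.08556.
13. D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. arXiv:1902.04686.
14. R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* 14, 1976.
15. C. Paige, M. Saunders. LSQR: an algorithm for sparse linear equations and sparse least squares. *ACM Trans. Math. Softw.* 8, 1982.
16. A. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity* 8, 1992.
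17. B. Savchynskyy, S. Schmidt, J. Kappes, C. Schnörr. Efficient MRF energy minimization via adaptive diminishing smoothing. UAI, 2012.
18. S. Vavasis, Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.* 74, 1996.
19. A. Goldberg, R. Tarjan. Finding minimum-cost circulations by successive approximation. *Math. Oper. Res.* 15, 1990.
20. D. Hochbaum, J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM* 37, 1990.
21. R. Cole, C. Hertrich, Y. Tao, L. Végh. A first order method for linear programming parameterized by circuit imbalance. arXiv:2311.01959.
22. M. Solodov, B. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.* 7, 1999.
23. A. Ben-Tal, M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139, 1990.

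## A Appendix

Adding the monotonicity inequalities for $\partial F$ and $\partial H$ shows that any two states satisfy

$$\langle u-u',x-x'\rangle\ge\langle w-w',y-y'\rangle.\tag{12}$$

Fix a stage, with parameter $\mu$ and anchor $\hat x$. Write a pair $(x,y)$ in the scaled form $z=(\eta x/\mu,\ y)$, and let $\tilde z$ be the scaled first guess. Define the *errors* of a state by

$$e=\frac\eta\mu(x-\hat x)+\frac u\eta,\qquad d=\frac w\mu-(y-c),\qquad\rho=\sqrt{\|e\|^2+\|d\|^2}.\tag{13}$$

The symbols $z_j,e_j,d_j,\rho_j$ refer to the output of stage $j$, with the parameter and anchor of that stage.

**Lemma 1.** *In each stage exactly one state $(x^\circ,y^\circ,u^\circ,w^\circ)$ has $\rho=0$. Every state satisfies $\|z-z^\circ\|\le\rho$. The output of the stage is a state with $\rho\le\frac15\|\tilde z-z^\circ\|$.*

*Proof.* Let $S(z)$ be the set of vectors $(e,-d)$ of all states with scaled pair $z$. By (2), $S$ is the subdifferential of a closed proper convex function, plus a skew-symmetric linear map, plus the identity, plus a constant. So $S$ is maximal monotone and strongly monotone with modulus 1. It has a unique zero $z^\circ$, and $\|z-z^\circ\|\le\|r\|$ for all $r\in S(z)$. The equations $e=0$ and $d=0$ determine $u^\circ$ and $w^\circ$.

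Following [4], put

$$M=\begin{pmatrix}\sigma I&-A^\top/\eta\\-A/\eta&\sigma I\end{pmatrix}.$$

Its eigenvalues lie in $[a/\eta,\,3a/\eta]$. Let $J$ be the map $z\mapsto z^+$ given by (5). The optimality conditions of (5) say that (6) defines a state. Substituting (6) into (13) gives

$$(e,-d)=M(z-Jz)\in S(Jz).$$

By monotonicity of $S$, the map $J$ is firmly nonexpansive in the norm $\|z\|_M=\langle z,Mz\rangle^{1/2}$ and fixes $z^\circ$. Hence $2J-I$ is nonexpansive in this norm and fixes $z^\circ$.

We use Lieder's theorem [5]. If $\Phi$ is a nonexpansive map of a Hilbert space with a fixed point $z^\circ$, and $z^{i}=\frac1{i+1}z^0+\frac i{i+1}\Phi(z^{i-1})$, then

$$\|z^i-\Phi(z^i)\|\le\frac{2\|z^0-z^\circ\|}{i+1}.$$

Take $\Phi=2J-I$, $z^0=\tilde z$ and $i=\nu-1$. The input $z$ of the last step then satisfies $\|z-Jz\|_M\le\|\tilde z-z^\circ\|_M/\nu$. Therefore

$$\rho=\|M(z-Jz)\|\le\frac{3a}{\eta\nu}\|\tilde z-z^\circ\|\le\frac15\|\tilde z-z^\circ\|.\qquad\square$$

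*Proof (Theorem 1).* The outputs are states by Lemma 1. Put $U_j=u_j/\eta$ and $Y_j=y_j-c$, so that

$$V_j=\|U_j\|^2+2\|d_j\|^2-\|Y_j\|^2.$$

Fix $j\ge1$ and write

$$\dot U=U_j-U_{j-1},\qquad\dot Y=Y_j-Y_{j-1},\qquad s^2=\|\dot U\|^2+\|\dot Y\|^2.$$

The anchor of stage $j$ is $x_{j-1}$, and $\mu_{j-1}=2\mu_j$. By (13),

$$x_j-x_{j-1}=\frac{\mu_j}\eta(e_j-U_j),\qquad w_j-w_{j-1}=\mu_j\,(Y_j+d_j-2Y_{j-1}-2d_{j-1}).\tag{14}$$

We first bound the errors. The first guess of stage $j$ is $\big(x_{j-1}-\frac{\mu_j}\eta U_{j-1},\ y_{j-1}\big)$, so $z_j-\tilde z=(e_j-\dot U,\ \dot Y)$. Lemma 1 gives

$$5\rho_j\le\|\tilde z-z_j\|+\|z_j-z^\circ\|\le(s+\rho_j)+\rho_j.$$

We obtain a relative error bound, of the type used in [22]:

$$\rho_j\le s/3.\tag{15}$$

Now apply (12) to the outputs of stages $j$ and $j-1$. Substitute (14) and divide by $\mu_j/2$:

$$2\langle\dot U,U_j\rangle+2\langle\dot Y,Y_j-2Y_{j-1}\rangle\le2\langle\dot U,e_j\rangle-2\langle\dot Y,d_j\rangle+4\langle\dot Y,d_{j-1}\rangle.\tag{16}$$

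The two terms on the left equal

$$\|U_j\|^2-\|U_{j-1}\|^2+\|\dot U\|^2\qquad\text{and}\qquad3\|\dot Y\|^2-\|Y_j\|^2+\|Y_{j-1}\|^2.$$

The right side is at most $2s\rho_j+2\|\dot Y\|^2+2\|d_{j-1}\|^2$. Hence

$$\|U_j\|^2-\|Y_j\|^2+s^2-2s\rho_j\le V_{j-1}.$$

By (15), $2s\rho_j\le\frac23s^2$ and $2\|d_j\|^2\le\frac29s^2$. Thus $V_j+s^2/9\le V_{j-1}$. Using (15) once more,

$$V_j+\rho_j^2\le V_{j-1}.\qquad\square\tag{17}$$

We also need a bound on $V_0$. In stage 0 the first guess is $(\hat x,c)$. The exact state of that stage therefore satisfies

$$Z^2:=\|\tilde z-z^\circ\|^2=\|u^\circ\|^2/\eta^2+\|y^\circ-c\|^2.$$

Lemma 1 gives $\rho_0\le Z/5$ and $\|U_0\|\le\|e_0\|+\|z_0-\tilde z\|\le Z+2\rho_0\le\frac75Z$. Consequently

$$V_0\le\tfrac{51}{25}Z^2.\tag{18}$$

*Proof (Theorem 2).* Consider the exact state of stage 0. It satisfies $x^s-x^\circ=\mu_0u^\circ/\eta^2$ and $w^\circ=\mu_0(y^\circ-c)$. Put $L^\circ=L(x^\circ,y^\circ)$. By (2),

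$$f(x^s)\ge L(x^s,y^\circ)\ge L^\circ+\langle u^\circ,x^s-x^\circ\rangle=L^\circ+\mu_0\|u^\circ\|^2/\eta^2.$$

For every $y\in\operatorname{dom}H$, again by (2),

$$L(x^\circ,y)\le L^\circ+\langle w^\circ,y-y^\circ\rangle\le L^\circ+\mu_0\big(D^2-\|y^\circ-c\|^2\big).$$

The last expression therefore bounds $f(x^\circ)$, and hence $\inf f$, from above. Subtracting, we get $\mu_0Z^2\le\Delta+\mu_0D^2$, that is, $Z^2\le2D^2$.

By (18), $V_0\le4.08D^2$. Theorem 1 and $\|Y_j\|\le D$ now give

$$\|U_j\|^2+2\|d_j\|^2\le5.08D^2.$$

So $\|U_j\|\le2.26D$ and $\|d_j\|\le1.6D$. Since $u_j=\eta U_j$ and $w_j=\mu_j(Y_j+d_j)$, this proves (8), and (9) follows.

For $j\ge1$, inequality (17) and $V_j\ge-D^2$ give $\rho_j\le2.26D$. By (14),

$$\|x_j-x_{j-1}\|\le4.52\,D\mu_j/\eta\le14\cdot2^{-j}\Delta/\varepsilon.$$

Summation gives the limit $x_\infty$ and the stated rate.

The sequence $(y_j,u_j)$ is bounded. Let $(y,u)$ be a cluster point, so $\|u\|\le\varepsilon$. The graphs of $\partial F$ and $\partial H$ are closed, so $(x_\infty,y,u,0)$ is a state. Then $L(x_\infty,y)=f(x_\infty)$, and for all $x$

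$$f(x)\ge L(x,y)\ge f(x_\infty)+\langle u,x-x_\infty\rangle.\qquad\square$$

*Proof (Theorem 3).* Put $\theta=2\varepsilon/(aD)\le\frac12$, $\tau=(1-\theta)/(1+\theta)$ and $m=n=2N+3$. Fix $b$ with $\|b\|=\Delta/D$. Take $F=0$, $x^s=0$ and $c=0$. Let $H(y)=\langle b,y\rangle$ for $\|y\|\le D$, and $+\infty$ otherwise. Then $f(x)=D\|Ax-b\|$, and (4) holds.

Let $B$ be the lower bidiagonal matrix with $B_{11}=\sqrt{1-\tau^2}$, $B_{ii}=1$ for $i>1$, and $B_{i+1,i}=-\tau$. The matrix $B^\top B$ is tridiagonal. Its diagonal is $(1,1+\tau^2,\dots,1+\tau^2,1)$, and its adjacent entries are $-\tau$. By Gershgorin's theorem, the singular values of $B$ lie in $[1-\tau,1+\tau]$. We take

$$A=\frac a{1+\tau}\,O_1BO_2^\top,$$

where $O_1$ and $O_2$ are orthogonal and the first column of $O_1$ is $b/\|b\|$. The singular values of $A$ lie in $[2\varepsilon/D,\,a]$.

A state satisfying (3) has $\|A^\top y\|\le\varepsilon$, so $\|y\|\le D/2$. Then $\partial H(y)=\{b\}$, and $\|Ax-b\|=\|w\|\le\delta$.

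The columns of $O_1$ and $O_2$ are chosen while the algorithm runs. After $i$ products, the first $2i+1$ columns of each are fixed. The next query is a vector to be multiplied by $A$ or by $A^\top$. Choose column $2i+2$ of $O_2$ or of $O_1$, respectively, so that this vector lies in the span of the first $2i+2$ columns. Fix the remaining columns with numbers up to $2i+3$ in any orthonormal way. Since $B$ is bidiagonal, the answer depends only on fixed columns.

At the end, choose column $2N+2$ of $O_2$ so that the output $x$ lies in the span of its first $2N+2$ columns. Complete both matrices.

Define $h_1=1$ and $h_{i+1}=\sqrt{1-\tau^2}\,\tau^{-i}$ for $1\le i\le2N+2$. The vector $h$ is orthogonal to the first $2N+2$ columns of $B$, and a telescoping sum gives $\|h\|=\tau^{-(2N+2)}$. Hence

$$\delta\ge\|Ax-b\|\ge\frac{|\langle O_1h,Ax-b\rangle|}{\|h\|}=\frac\Delta D\,\tau^{2N+2}.$$

By convexity in $\theta\in[0,\frac12]$, we have $\ln(1/\tau)\le2\theta\ln3\le4.5\,\varepsilon/(aD)$. Taking logarithms proves the theorem. $\square$

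*Proof (Theorem 4).* Take $x=\varphi$, $F=0$, $x^s=0$ and $c=0$. Let $y$ consist of the numbers $\sqrt{|N(t)|}\,\alpha(t,k)$ and $\beta_{tt'}(k,k')$. Put $H(y)=-G(\alpha,\beta)$ if $(\alpha,\beta)$ are weights, and $+\infty$ otherwise. Let $A\varphi$ have the vertex and edge components

$$-\frac1{\sqrt{|N(t)|}}\sum_{t'\in N(t)}\varphi_{tt'}(k),\qquad\varphi_{tt'}(k)+\varphi_{t't}(k').$$

Then $f=P$, which is bounded below by the quality of any relaxed labeling. The components of $u=A^\top y$ are $\sum_{k'}\beta_{tt'}(k,k')-\alpha(t,k)$. So $\|u\|\le\varepsilon$ is the first line of (1).

The Cauchy–Schwarz inequality gives $\|A\varphi\|^2\le(1+2|K|)\|\varphi\|^2$. On $\operatorname{dom}H$ we have $\|y\|^2\le\sum_t|N(t)|+|\mathcal T|=3|\mathcal T|$. Theorem 2 therefore applies with $a=\sqrt{3|K|}$ and $D=\sqrt{3|\mathcal T|}$, which gives the stated length of a stage.

The inclusion $A\varphi-w\in\partial H(y)$ says that the weights maximize $G(\alpha,\beta)+\langle y,A\varphi-w\rangle$. So in each pixel and pair they are supported on the maximizers of perturbed transformed qualities. Each perturbation is a component of $w$, multiplied by $\sqrt{|N(t)|}$ in the case of a vertex. By (8), its absolute value is at most

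$$\sqrt{|\mathcal T|}\,\|w_j\|\le\sqrt3\,\Delta\,2^{-j}.$$

The second line of (1) thus holds with $\delta=2\sqrt3\,\Delta\,2^{-j}\le4\Delta\,2^{-j}$. The limiting state in the proof of Theorem 2 has $w=0$ and gives $\delta=0$. $\square$

**Lemma 2.** *Let $(\bar x,c,\bar u,0)$ and $(x,y,u,w)$ be states of (10), and let $w=\mu(y-c+d)$ with $\mu>0$. Then*

$$\|y-c\|\le\chi(A)\|u-\bar u\|+\|d\|.$$

*Proof.* Put $Y=y-c$, $r=u-\bar u$, $\xi=x-\bar x$ and $\zeta=r-A^\top Y$. The number $\zeta_i$ is a difference of subgradients of $F_i$ at $x_i$ and $\bar x_i$. Therefore

$$\xi_i\zeta_i\ge0\ \text{ for all }i,\qquad r=\zeta+A^\top Y,\qquad d=A\xi/\mu-Y.\tag{19}$$

We derive the claim from (19) alone. We may assume that all products $\xi_i\zeta_i$ are positive. Otherwise, keep $Y$ fixed, perturb $\xi$ and $\zeta$ slightly to make them positive, define $r$ and $d$ by (19), and pass to the limit. Thus $\xi=\Lambda\zeta$ for a positive diagonal matrix $\Lambda$.

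Let $A_I$ consist of a maximal independent set of rows of $A$. We use the following fact [23]: the weighted least-squares solution $(A_I\Lambda A_I^\top)^{-1}A_I\Lambda r$ is a convex combination of the vectors $A_{IE}^{-\top}r_E$, where $E$ runs over the column sets for which $A_{IE}$ is square and nonsingular.

Extend this solution by zeros to $v\in\mathbb R^m$. Then $\|v\|\le\chi(A)\|r\|$. The other rows of $A$ are combinations of the rows of $A_I$, so $Wv=A\Lambda r$, where $W=A\Lambda A^\top$.

Now $\mu(Y+d)=A\xi=Wv-WY$, which gives

$$Y=(W+\mu I)^{-1}Wv-\mu(W+\mu I)^{-1}d.$$

Since $W$ is positive semidefinite, both matrices applied on the right have norm at most 1. $\square$

*Proof (Theorem 5).* Put $\eta=1/(12\chi)$, so that a stage has $\lceil180a\chi\rceil$ steps. Note that $a\chi\ge1$. Fix any $x^s\in\operatorname{dom}F$.

Run number $l=0,\dots,p-1$ uses a right-hand side $b_l$ and a centre $c_l$. Put $\gamma_l=2^{-l}\Gamma$. We maintain the following property:

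> The program with right-hand side $b_l$ has a state $(\bar x,c_l,\bar u,0)$ with $\|\bar u\|\le\gamma_l$.

By assumption, it holds for $b_0=b$ and $c_0=0$.

In run $l$, put $\Omega=\chi\gamma_l$, $c=c_l$ and $\mu_0=\eta R/\Omega$. The exact state of stage 0 has

$$\|u^\circ\|/\eta=\eta\|x^\circ-x^s\|/\mu_0\le\Omega.$$

Lemma 2 with $d=0$ gives $\|y^\circ-c\|\le\chi(\eta\Omega+\gamma_l)=\frac{13}{12}\Omega$. By (18), $V_0\le4.5\,\Omega^2$.

For any stage $j$, put $Q=(\|U_j\|^2+2\|d_j\|^2)^{1/2}$. Lemma 2 and the Cauchy–Schwarz inequality give

$$\|Y_j\|\le\Omega+\tfrac1{12}\|U_j\|+\|d_j\|\le\Omega+\tfrac34Q.$$

By Theorem 1, $Q^2\le4.5\,\Omega^2+(\Omega+\frac34Q)^2$. This means $\frac7{16}Q^2\le5.5\,\Omega^2+1.5\,\Omega Q$, which forces $Q\le6\Omega$. Hence

$$\|u_j\|\le6\eta\Omega=\gamma_l/2,\qquad\|Y_j\|\le5.5\,\Omega,\qquad\|w_j\|\le10\,\mu_j\Omega\le aR\,2^{-j}.$$

End the run at stage $j=\lceil\log_2(paR/\delta)\rceil$, and put $b_{l+1}=Ax_j$ and $c_{l+1}=y_j$. Then $(x_j,y_j,u_j,0)$ is a state for the right-hand side $b_{l+1}$, so the property is maintained. In addition,

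$$\|b_{l+1}-b_l\|\le\delta/p,\qquad\|c_{l+1}-c_l\|\le5.5\,\chi\gamma_l.$$

The last run therefore returns $x$, $y$, $u$ with $\|u\|\le\varepsilon$, $\|Ax-b\|\le\delta$ and $\|y\|\le11\chi\Gamma$. So $(x,y,u,Ax-b)$ is a state of (10) that satisfies (3), and the number of steps is (11). Finally, every feasible $x'\in\operatorname{dom}F$ satisfies

$$F(x')\ge F(x)+\langle u-A^\top y,\,x'-x\rangle\ge F(x)-\varepsilon R-11\chi\Gamma\delta.\qquad\square$$
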